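# The value of discretion in bonus contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-horizon contracting model of Alonso Alvarez, Ekren and Huang, a principal pays a risk-averse agent $N$ bonuses at stopping times. We determine how many payments she needs, at the best deterministic dates, to do as well. We assume a positive reservation utility, a positive marginal cost of effort, and the same transaction cost on all payments. With power utility the answer is $N+o(N)$. Suppose instead that utility has finite slope and nonzero curvature at zero, as it does when bonuses come on top of a base salary. If the agent is the more impatient party and some effort is worth its cost, the answer has exact order $N^{3/2}$. Both values then converge to that of a singular control problem of DeMarzo–Sannikov type, with errors of exact orders $N^{-1}$ and $N^{-2/3}$. We also find the exponents for every power-type curvature at zero. The proof shows that the limit problem, although degenerate, has a monotone and locally Lipschitz payment barrier with cubic contact.

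## 1 Introduction

A principal (she) who cannot observe the effort of an agent (he) must decide how much to pay him, and also when. She can fix the dates in advance, or she can let performance trigger them. The continuous-time theory started by Holmström and Milgrom [12], and developed by Sannikov [16], Cvitanić, Possamaï and Touzi [8] and Possamaï and Touzi [15], largely sets this choice aside: a risk-averse agent receives a flow or one final lump sum.

Two recent papers bring the choice forward. Alonso Alvarez, Bayraktar, Ekren and Huang [1] study finitely many lump sums at deterministic dates. Alonso Alvarez, Ekren and Huang [2] allow $N$ stopping times and characterize the value by variational inequalities. Their computations show that one discretionary bonus beats one scheduled bonus. They also reveal three regimes, according to the position of $\delta$, the agent's discount rate divided by the principal's, relative to $1/\gamma$ and $1$. Here $\xi^{1/\gamma}$ is the utility of a payment $\xi$. It is immediate that discretion cannot hurt, but neither paper gives a bound on what it is worth.

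We measure its worth by $M(N)$, the least number of payments at deterministic dates that do as well as $N$ discretionary bonuses. The dates are chosen optimally, and the amounts remain fully contingent on performance. Suppose that delivering utility $\eta$ costs $c\eta+c_\gamma\eta^\gamma$, so that $c=0$ is the utility of [2]. Under the standing assumptions of Section 2, we prove the following.

1. If $\delta\gamma\le1$, then $M(N)=N$.
2. If $\delta\gamma>1$, and either $\delta\le1$ or $c=0$, then $M(N)$ is at most an explicit multiple of $N+1$. One periodic schedule dominates all discretionary contracts, path by path. If $c=0$, then in fact $M(N)/N\to1$.
3. If $\delta>1$, $c>0$ and some effort is worth its cost, then $M(N)$ has exact order $N^{\max\{(\gamma+1)/2,\ \gamma-1\}}$.

The third statement is our main result. It depends only on the behavior of the cost near zero, and for smooth utilities with nonzero curvature it gives the exponent $3/2$. Thus discretion is asymptotically worthless under the power utility of [2], but for an impatient agent this conclusion depends on the infinite marginal utility at zero.

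The limit in the third case is a finite-horizon version, with convex effort cost, of the problem of DeMarzo and Sannikov [9]. Their stationary contract reflects the agent's promised utility at a barrier. Biais, Mariotti, Plantin and Rochet [4] obtain it as a limit of discrete-time models, and Zhu [17] allows for shirking. Bovo, De Angelis and Villeneuve [5] prove regularity for a degenerate finite-horizon problem with one terminal payment. The cost of fixed dates is studied numerically for dividends by Keppo, Reppen and Soner [13], and asymptotically for optimal stopping by Dupuis and Wang [10]. Cai, Rosenbaum and Tankov [6] give small-cost lower bounds for tracking an exogenous target.

In our problem the principal controls the volatility, can switch it off, and can cluster her dates at any scale. The main difficulty is to show that she cannot cheaply steer the agent to the barrier on the dates she has chosen.

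Section 2 sets up the model. Section 3 treats the first two cases, and Section 4 contains the main result. The proofs are in the appendices.

## 2 The principal-agent model

Fix $T,\sigma,\bar a>0$. Under effort $a_s\in[0,\bar a]$, output follows $dX_s=a_s\,ds+\sigma\,dB_s$. The agent discounts at rate $r>0$, the principal at rate $\rho>0$, and $\delta:=r/\rho$. A contract delivers utilities $\eta_i\ge0$ at times $\tau_1\le\dots\le\tau_N\le T$. The agent maximizes the expectation of
$$\sum_ie^{-r\tau_i}\eta_i-\int_0^Tre^{-rs}h(a_s)\,ds .$$
Delivering $\eta$ costs the principal $F(\eta)$, where $F:[0,\infty)\to[0,\infty]$ is convex and $F(0)=0$. For a utility $u$ and a transaction cost rate $k\ge0$, we have $F=(1+k)u^{-1}$.

As in [2], payments may share a date and are valued separately. We allow the date $T$. Unlike [2], we count the terminal payment among the $N$ and charge it the same transaction cost.

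**Assumption 1** (standing). The cost of effort satisfies $h\in C^2([0,\bar a])$, $h(0)=0$, $h'(0)>0$ and $h''>0$. The reservation utility $y_0$ is positive.

Let $\hat a(z)$ maximize $za-h(a)$ over $[0,\bar a]$, and set $\bar z:=h'(\bar a)$. Then $\hat a=0$ on $(-\infty,h'(0)]$ and $\hat a=\bar a$ on $[\bar z,\infty)$.

The reduction to stochastic control in [2, Section 4.1] does not use the form of $u$, and we take its outcome as the definition of the problem. A *strategy* from $(t,y)$ consists of a filtered probability space with a Brownian motion $B$, a real predictable $Z$ with $\mathbb E\int_t^T Z_s^2ds<\infty$, and finitely many stopping times $\tau_i\in[t,T]$ with $\mathcal F_{\tau_i}$-measurable amounts $\eta_i\ge0$. Put $a_s=\hat a(Z_s)$ and $L_s=\sum_{\tau_i\le s}\eta_i$. The promised utility must satisfy
$$dY_s=r\big(Y_s+h(a_s)\big)ds+r\sigma Z_s\,dB_s-dL_s,\qquad Y_{t-}=y,\quad Y\ge0,\quad Y_T=0. \tag{1}$$
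The principal receives
$$J=\mathbb E\Big[\int_t^T\rho e^{-\rho(s-t)}a_s\,ds-\sum_ie^{-\rho(\tau_i-t)}F(\eta_i)\Big].$$

A strategy is *scheduled* if its dates are deterministic. Let $V_N^d$ be the supremum of $J$ over strategies with $N$ payments from $(0,y)$, $y\ge y_0$. Let $V_N^s$ be the supremum over the scheduled ones, and define
$$M(N):=\inf\{n:\ V_n^s\ge V_N^d\}.$$
Our results also hold under the further requirements in [2] of a Brownian filtration and higher moments, because all our constructions respect them.

In the discounted variables $\tilde Y_s=e^{-rs}Y_s$ and $\ell_i=e^{-r\tau_i}\eta_i$, equation (1) reads
$$\tilde Y_s+\sum_{\tau_i\le s}\ell_i=\Pi_s:=e^{-rt}y+\int_t^sre^{-ru}\big(h(a_u)\,du+\sigma Z_u\,dB_u\big). \tag{2}$$
To *postpone* a payment is to deliver the same discounted amount later. Postponing or splitting payments leaves the effort unchanged and preserves $Y\ge0$.

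We write $x_N\asymp x_N'$ if the ratio stays between two positive constants for large $N$.

## 3 When discretion is worth a bounded factor

**Theorem 1.** *Let $F(\eta)=c\eta+c_\gamma\eta^\gamma$ with $c\ge0$, $c_\gamma>0$ and $\gamma>1$. Suppose that $c=0$ or $\delta\le1$, and put $\kappa:=(r\gamma-\rho)/(\gamma-1)$.*

1. *If $\delta\gamma\le1$, then $M(N)=N$.*
2. *If $\delta\gamma>1$, then $N\le M(N)\le(1+\kappa T)(N+1)$.*
3. *If $\delta\gamma>1$ and $c=0$, then $M(N)/N\to1$. More precisely, both $V_N^d$ and $V_N^s$ equal*
$$\bar a(1-e^{-\rho T})-\big(c_\gamma\mathcal I^\gamma+o(1)\big)\frac{(\log N)^{\gamma/2}}{N^{\gamma-1}},$$
*where $\mathcal I=-\int_0^Te^{(r-\rho/\gamma)t}\,d\varsigma(t)$ and $\varsigma(t)=\sigma\bar z\sqrt{r(\gamma-1)(e^{-2rt}-e^{-2rT})}$.*

**Remark 1.** The role of postponement when $\delta\gamma\le1$ is known from [15] and from the first-best analysis in [2]. Making a large promise so that termination becomes unlikely, as we do in part 3, is also an idea of [15].

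## 4 When discretion changes the rate

### 4.1 The limit problem

**Assumption 2.** We have $F(\eta)=c\eta+f(\eta)$ with $c>0$, and:

1. for some $\gamma>1$ and $\eta_0>0$, the ratio $f(\eta)/\eta^\gamma$ stays between two positive constants on $(0,\eta_0]$;
2. $r>\rho$ and $\rho>rc\,h'(0)$.

The last inequality says that some effort is worth its cost.

Let $J^c$ be the payoff under the linear cost $c\eta$. Let $v(t,y)$ be its supremum over strategies with any finite number of payments, and set $V_\infty:=\sup_{y\ge y_0}v(0,y)$. Put
$$w(t,y):=v(t,y)+cy,\qquad A(t):=\sup_{y\ge0}w(t,y),\qquad D(t,y):=A(t)-w(t,y).$$

**Theorem 2.** *Under Assumption 2, there is a continuous nonincreasing function $b$ on $[0,T]$ with the following properties.*

1. *$b$ is positive and locally Lipschitz on $[0,T)$, and $b(T)=0$. The function $D(t,\cdot)$ is convex and nonincreasing, and vanishes exactly on $[b(t),\infty)$.*
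2. *For each $t_2<T$ there is a constant $C$ such that*
$$C^{-1}x^3\le D(t,b(t)-x)\le Cx^3,\qquad 0\le t\le t_2,\quad 0\le x\le b(t).$$

### 4.2 Main result

**Theorem 3.** *Under Assumption 2, with $\alpha:=\min\big\{\frac{2(\gamma-1)}{\gamma+1},\,1\big\}$,*
$$V_\infty-V_N^d\asymp N^{-(\gamma-1)},\qquad V_\infty-V_N^s\asymp N^{-\alpha}.$$
*Consequently $M(N)\asymp N^{\max\{(\gamma+1)/2,\ \gamma-1\}}$.*

**Corollary.** *Let $u$ be increasing, concave and $C^2$ on $[0,\infty)$, with $u(0)=0$ and $u''(0)<0<u'(0)$. If $r>\rho$ and $\rho u'(0)>r(1+k)h'(0)$, then*
$$V_\infty-V_N^d\asymp N^{-1},\qquad V_\infty-V_N^s\asymp N^{-2/3},\qquad M(N)\asymp N^{3/2}.$$

Indeed, Taylor's formula gives Assumption 2 with $c=(1+k)/u'(0)$ and $\gamma=2$.

**Remark 2.**

i) For $r>\rho$ and $0<p<1$, the corollary applies to $u(\xi)=(\xi_0+\xi)^p-\xi_0^p$ for every sufficiently small base salary $\xi_0>0$. At $\xi_0=0$, Theorem 1 gives $M(N)\sim N$.

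ii) The mechanism is as follows. A contract that loses only $\varepsilon^2$ must make most of its payments within about $\varepsilon$ of the barrier. At a typical date the agent is there with probability of order $\varepsilon$. So only about $N\varepsilon$ scheduled dates can be used, and the total loss is $\varepsilon^2+(N\varepsilon)^{1-\gamma}$.

iii) For $\gamma\le2$ we attain the discretionary rate with a milestone rule. For $\gamma>2$ we use lotteries generated by the output itself.

iv) If $r>\rho$ but $\rho\le rc\,h'(0)$, discretion has no value. Formula (6) below and convexity give $J\le-cy-Nf(y/N)$, which is attained by paying everything at time $0$. The order of $M(N)$ is therefore determined for all parameters in the family $c\eta+c_\gamma\eta^\gamma$.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $C$ denotes constants that depend on the model and on fixed time intervals. They never depend on $N$, on the strategy, or on the small parameters.

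### A.1 Proofs of Theorems 1.1 and 1.2

By (2), a strategy with $n$ payments has $\mathbb E\eta_i\ge y_0/n$ for some $i$. Splitting that payment in half saves at least $c_\gamma e^{-\rho T}(1-2^{1-\gamma})(y_0/n)^\gamma$. Hence $V_n^s\le V_n^d<V_N^d$ for $n<N$, and $M(N)\ge N$.

Put $q(t)=e^{-\kappa t}$. A discounted amount $\ell$ paid at time $t$ has present cost
$$ce^{(r-\rho)t}\ell+c_\gamma q(t)^{1-\gamma}\ell^\gamma .$$
The first term is nonincreasing in $t$. If $\kappa\le0$, so is the second, and postponing everything to $T$ proves part 1.

Let $\kappa>0$, and define $\Delta$ by $e^{\kappa\Delta}=1+1/N$. The schedule $(s_j)$ consists of $N+1$ copies of $T$ and the nonnegative points among $T-\Delta,T-2\Delta,\dots$. Since $\kappa\Delta\ge1/(N+1)$, it has at most $(1+\kappa T)(N+1)$ dates. Let $G(t)=\sum_{s_j\ge t}q(s_j)$. Backward induction gives $G=(N+1)q$ at the dates, and hence $G\ge Nq$ on $[0,T]$.

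Given $N$ bonuses $(\tau_i,\ell_i)$, pay at $s_j$ the discounted amount
$$\ell_j'=q(s_j)\sum_{i:\,\tau_i\le s_j}\frac{\ell_i}{G(\tau_i)} .$$
This splits and postpones each bonus, so the linear cost does not increase. By Jensen's inequality,
$$\sum_jq(s_j)^{1-\gamma}(\ell'_j)^\gamma\le N^{\gamma-1}\sum_iG(\tau_i)^{1-\gamma}\ell_i^\gamma\le\sum_iq(\tau_i)^{1-\gamma}\ell_i^\gamma .$$
This proves part 2. ∎

### A.2 Proof of Theorem 1.3

Define
$$H^z(s,p,q):=\rho e^{-\rho s}\hat a(z)+re^{-rs}h(\hat a(z))\,p+\tfrac12(r\sigma e^{-rs}z)^2q .$$

**Lemma 1.** *Every strategy satisfies $\mathbb E\big[\int_s^T\rho e^{-\rho u}a_u\,du\mid\mathcal F_s\big]\le C\tilde Y_s$.*

*Proof.* Since $h'(0)>0$, we have $\hat a(z)+h(\hat a(z))\le Cz^2$ on $\mathbb R$. For $\nu$ large, and then all large $K$, the function $\overline W(x)=K(1-e^{-\nu x})$ therefore satisfies
$$H^z(s,\overline W'(x),\overline W''(x))\le-z^2,\qquad x\in[0,2],\ z\in\mathbb R. \tag{3}$$
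Take $\overline W(1)$ larger than the maximal value of the integral. Apply Itô's formula to $\overline W(\tilde Y)$ until $\tilde Y\ge1$, noting that payments decrease it. ∎

Put $\mu=r-\rho/\gamma>0$ and $\Gamma_t=\int_0^t\rho e^{-\rho s}(\bar a-a_s)ds$. Let $\vartheta(t,t')=\int_t^{t'}(r\sigma\bar ze^{-rs})^2ds$, so that $\varsigma(t)^2=2(\gamma-1)\vartheta(t,T)$. The loss of a strategy is
$$\bar a(1-e^{-\rho T})-J=\mathbb E\Gamma_T+c_\gamma\mathbb E\sum_i(e^{\mu\tau_i}\ell_i)^\gamma .$$

*Lower bound on the discretionary loss.* We may assume $\mathbb E\Gamma_T\le N^{1-\gamma+o(1)}$. Fix $0\le t<t'<T$. By Lemma 1 there is $x_0>0$ such that $\mathbb P(\tilde Y_{t'}\le x_0)\le C\,\mathbb E\Gamma_T$.

Choose a smooth convex nonincreasing $\Phi$ with bounded first two derivatives, $\Phi(0)>0$, and $\Phi=0$ on $[x_0,\infty)$. With $\mathcal N$ standard normal, let
$$\Psi(s,x)=\mathbb E\,\Phi\big(x+h(\bar a)(e^{-rs}-e^{-rt'})+\vartheta(s,t')^{1/2}\mathcal N\big).$$
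We have $\bar z^2-z^2\le C(\bar a-\hat a(z))$ for all real $z$. So the drift of $\Psi(s,\tilde Y_s)$ is at least $-C(\bar a-a_s)$, and its jumps are nonnegative. Hence $\mathbb E\Psi(t,\tilde Y_t)\le C\,\mathbb E\Gamma_T$.

As $x\to\infty$, we have $\Psi(t,x)\ge\exp\big(-(1+o(1))x^2/(2\vartheta(t,t'))\big)$. Markov's inequality gives $\mathbb P(\tilde Y_t\le\theta\sqrt{\log N})\to0$ whenever $\theta^2<2(\gamma-1)\vartheta(t,t')$. Letting $t'\uparrow T$, we get $\liminf\mathbb E\tilde Y_t/\sqrt{\log N}\ge\varsigma(t)$.

By (2), $\mathbb E\sum_{\tau_i>t}\ell_i\ge\mathbb E\tilde Y_t$. Fatou's lemma now yields
$$\mathbb E\sum_ie^{\mu\tau_i}\ell_i\ge\mathbb E\tilde Y_0+\mu\int_0^Te^{\mu t}\,\mathbb E\tilde Y_t\,dt\ge(\mathcal I-o(1))\sqrt{\log N}.$$
Jensen's inequality gives the lower bound.

*Upper bound on the scheduled loss.* Fix $\theta>1$ and $0=s_0<\dots<s_n=T$, and put $x_j=\theta\varsigma(s_j)\sqrt{\log N}$. Start from $x_0$, use $Z=\bar z$ until $Y$ hits zero, and pay the discounted amount $(\tilde Y_{s_j-}-x_j)^+$ at $s_j$.

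If $Y$ hits zero before $T$, then for some $j<n$ the martingale part of $\Pi$ has fallen by $x_j$ after time $s_j$. Hence $\mathbb E\Gamma_T\le CnN^{-\theta^2(\gamma-1)}$.

The $j$th amount is at most $x_{j-1}-x_j$ plus a term bounded in $L^\gamma$. Split it into $\lfloor N\pi_j/\sum_k\pi_k\rfloor$ equal parts, where $\pi_j=e^{\mu s_j}(\varsigma(s_{j-1})-\varsigma(s_j))$. The loss is then at most
$$c_\gamma\Big(\theta\sum_j\pi_j+o(1)\Big)^\gamma(\log N)^{\gamma/2}N^{1-\gamma}.$$
Refining the partition and letting $\theta\downarrow1$ proves the expansion. The expansion implies $M(N)/N\to1$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Reduction to bounded sensitivities

Call a control or strategy *tame* if it is adapted to the augmented filtration of $B$ and $0\le Z\le\bar z$. Let $\mathcal C$ be the set of concave Lipschitz functions on $[0,\infty)$ that vanish at $0$. For $\Phi\in\mathcal C$, define
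$$P_\theta\Phi(y):=\sup\mathbb E\Big[\int_0^\theta\rho e^{-\rho s}a_s\,ds+e^{-\rho\theta}\Phi(Y_\theta)\Big].$$
Here $Y_0=y$, there are no payments, and the supremum is over tame controls that are switched off when $Y$ hits zero.

**Lemma 2.** *The operator $P_\theta$ maps $\mathcal C$ into itself. If $\Phi_1-\Phi_2$ is nondecreasing, so is $P_\theta\Phi_1-P_\theta\Phi_2$. On any filtered space, and for any square-integrable real $Z$ that keeps $Y\ge0$, the conditional expectation of the criterion given $\mathcal F_0$ is at most $P_\theta\Phi(Y_0)$.*

*Proof.* Let $W(s,x)=e^{-\rho s}P_{\theta-s}\Phi(e^{rs}x)$ and $H=\max_{0\le z\le\bar z}H^z$. The function $H$ is nonnegative, and it is Lipschitz and nondecreasing in $(p,q)$. The control $Z=0$, Jensen's inequality and (3) give
$$W(\theta,x)\le W(s,x)\le W(\theta,x)+C(\theta-s),\qquad W(s,x)\le\overline W(x)\ \text{ for }x\le1, \tag{4}$$
where $C$ and $K$ may depend on $\Phi$. So the boundary data are attained continuously. We use three standard facts.

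- The value $W$ of this exit-time problem, which has a compact control set, is a viscosity solution of $W_s+H(s,W_x,W_{xx})=0$ [11, Chapter V].
- Sub- and supersolutions of linear growth that are ordered on the parabolic boundary are ordered everywhere [7].
- A monotone, stable and consistent scheme that attains the boundary data converges locally uniformly to $W$ [3].

On the grid $i\Delta x$, put $p_i=(W_{i+1}-W_i)/\Delta x$ and step backward in time by
$$W_0^{\rm new}=0,\qquad W_i^{\rm new}=W_i+\Delta s\,H\Big(s,p_i,\frac{p_i-p_{i-1}}{\Delta x}\Big)\quad(i\ge1).$$
For small $\Delta s/\Delta x^2$ the scheme is monotone. On fine grids it satisfies (4) by discrete comparison, so it converges to $W$. For $i\ge1$ the slopes obey
$$p_i^{\rm new}=\mathcal S(p_{i-1},p_i,p_{i+1}):=p_i+\frac{\Delta s}{\Delta x}\Big[H\Big(s,p_{i+1},\frac{p_{i+1}-p_i}{\Delta x}\Big)-H\Big(s,p_i,\frac{p_i-p_{i-1}}{\Delta x}\Big)\Big].$$
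For $i=0$ the last term is absent. Both maps are nondecreasing in every argument, so the order of slopes is preserved.

If $(p_i)$ is nonincreasing, then so is $(p_i^{\rm new})_{i\ge1}$. Moreover $H\ge0$ gives $p_0^{\rm new}\ge\mathcal S(p_0,p_0,p_1)\ge p_1^{\rm new}$. Hence concavity is preserved, and (4) gives the Lipschitz bound.

Finally, the scheme shows that $W_s+H^z(s,W_x,W_{xx})\le0$ in distributions for each $z\in[0,\bar z]$. Mollify with a one-sided kernel in $x$, and then on a finer scale in $s$. This gives smooth approximations, concave in $x$, that satisfy the inequality up to a uniform $o(1)$. By concavity it extends to all real $z$, because projecting $z$ onto $[0,\bar z]$ preserves $\hat a(z)$ and does not increase $z^2$. Itô's formula gives the last claim. ∎

For convex Lipschitz $F$, the operator $\mathcal M\Phi(y)=\max_{0\le\eta\le y}\{\Phi(y-\eta)-F(\eta)\}$ preserves $\mathcal C$. The last payment must exhaust $Y$. Backward induction from $-F$, alternating $P$ and $\mathcal M$, therefore gives:
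$$\text{for Lipschitz }F\text{ and a fixed schedule, tame strategies approach the supremum.} \tag{5}$$

### B.2 Proof of Theorem 2.1

We allow all initial times $t\le T$, including negative ones. Put $m=(r-\rho)c>0$ and $\varphi(a)=\rho a-rc\,h(a)$. Itô's formula for $e^{-\rho s}Y_s$ gives
$$J^c+cy=\mathbb E\int_t^Te^{-\rho(s-t)}\big(\varphi(a_s)-mY_s\big)ds. \tag{6}$$
Let $a^*>0$ maximize $\varphi$. Set $\varphi^*=\varphi(a^*)>0$, $z^*=h'(a^*)$ and $g=\varphi^*-\varphi\ge0$. Strong concavity of $\varphi$, together with $g(0)>0$, yields
$$|z-z^*|^2\le Cg(\hat a(z)),\qquad 0\le z\le\bar z. \tag{7}$$

**Step 1: first properties.** By (2), postponing all payments to a grid of mesh $\Delta$ lowers $J^c$ by at most $C\Delta(1+y)$. Hence tame scheduled strategies approach $v$. Also $v(t,\cdot)$ is the limit of $(\mathcal MP_\Delta)^n\Phi_0$, where $\Delta=(T-t)/n$, $\Phi_0(y)=-cy$, and $\mathcal M$ uses the linear cost. In particular $w(t,\cdot)$ is concave.

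By (6), $w$ is nonnegative and nondecreasing in $y$. The problem is time-homogeneous, and a contract can be cut short by paying out $Y$. So
$$0\le w(t,y)-w(t',y)\le\varphi^*(t'-t),\qquad t\le t'.$$
Lemma 1 gives $w\le Cy$. Thus $w$ is jointly continuous, $A$ is Lipschitz, and $v(t,\cdot)\in\mathcal C$.

The grid approximation gives $P_{s'-s}v(s',\cdot)\le v(s,\cdot)$. By Lemma 2, along every scheduled strategy
$$e^{-\rho s}w(s,Y_s)+\int_t^se^{-\rho u}(\varphi(a_u)-mY_u)\,du\quad\text{is a supermartingale.} \tag{8}$$

**Step 2: a monotone barrier.** The integrand in (6) is negative above $\bar b:=\varphi^*/m$. Stopping (8) when $Y\le\bar b$ shows that $w(t,y)\le w(t,\bar b)$. So $A(t)=w(t,\bar b)$, and we define
$$b(t):=\min\{y:\ D(t,y)=0\}\le\bar b .$$

For the linear cost, $(\mathcal M\Phi)'=\max(\Phi',-c)$. So $\mathcal MP_\Delta$ preserves the order of slopes and does not lower the slope of $\Phi_0$. The slopes of its iterates are therefore nondecreasing in $n$. It follows, first for commensurable horizons and then by continuity, that $w(t,\cdot)-w(t',\cdot)$ is nondecreasing for $t\le t'$. Hence $D$ and $b$ are nonincreasing in time.

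Starting from $(T-t)^{1/3}$ and using $z^*$ until absorption shows that
$$A(t)/(T-t)\to\varphi^*\quad\text{as }t\uparrow T. \tag{9}$$
In particular $A(t)>0=w(t,0)$, and so $b(t)>0$, for all $t<T$.

**Step 3: $A$ is locally semiconvex on $(-\infty,T)$.** We perturb a nearly optimal control, a classical device [14]. A different time change is used for regularity in [5].

For $|\xi|\le1$, define $\psi=\psi_\xi$ by
$$e^{-2r\psi(s)}-e^{-2rT}=e^{2\xi}(e^{-2rs}-e^{-2rT}).$$
Then $\psi(T)=T$ and $e^{\xi-rs}=e^{-r\psi}\sqrt{\psi'}$. Take a tame scheduled strategy from $(t,\bar b)$ and put
$$\vartheta_s=\big(\sqrt{\psi'(s)}-1\big)\frac{h(a_s)}{\sigma Z_s},\qquad 0/0:=0 .$$
This is bounded, because $h(\hat a(z))\le\bar az$ for $z\ge0$. Under the measure with density $\mathcal E^\xi=\exp(\int\vartheta\,dB-\frac12\int\vartheta^2ds)$, the process $\hat B=B-\int\vartheta\,ds$ is Brownian, and
$$e^\xi\,d\Pi_s=re^{-r\psi}\big(h(a_s)\psi'\,ds+\sigma Z_s\sqrt{\psi'}\,d\hat B_s\big).$$
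So multiplying all discounted quantities by $e^\xi$, and moving time $s$ to $\psi(s)$, gives a strategy starting at $\psi(t)$. By (6),
$$e^{-\rho\psi(t)}A(\psi(t))\ge j(\xi):=\mathbb E\Big[\mathcal E^\xi\int_t^Te^{-\rho\psi}\big(\varphi(a_s)-me^{\xi+r\psi}\tilde Y_s\big)\psi'\,ds\Big].$$
Both factors have two $\xi$-derivatives bounded in $L^2$, uniformly in the strategy. Hence $j(\xi)+j(-\xi)\ge2j(0)-C\xi^2$.

Take the supremum over strategies. This shows that $e^{-\rho t}A(t)$ is locally semiconvex in the smooth coordinate $\frac12\log(e^{-2rt}-e^{-2rT})$, which $\psi$ shifts by $\xi$. The claim follows.

**Step 4: identification of the barrier.** With $A'$ the right derivative, put
$$\beta:=(\varphi^*+A'-\rho A)/m .$$
By Step 3, $\beta(t)+Ct$ is locally nondecreasing. By (8), along every scheduled strategy
$$\Sigma_s:=e^{-\rho s}D(s,Y_s)+\int_t^se^{-\rho u}\big(g(a_u)+m(Y_u-\beta(u))\big)du \tag{10}$$
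is a submartingale. With the *linear loss* $\Lambda:=v(t,y)-J^c$, we have $\mathbb E\Sigma_T-\Sigma_{t-}=e^{-\rho t}\Lambda$.

Let $t<T$ be a continuity point of $\beta$. We claim that $b(t)=\beta(t)$.

Suppose $b(t)<y<\beta(t)$. Start at $y$, make no payment, and use $z^*$ until the exit time $\tau$ of $(s,Y_s)$ from a small neighborhood of $(t,y)$. Since $b$ is nonincreasing, $D$ vanishes along the path. So $\Sigma_\tau<0=\Sigma_{t-}$, a contradiction.

Suppose $\max(\beta(t),0)<y_1<b(t)$. For some $\theta>0$ we have $D(s,y_1)\ge\theta$ and $y_1-\beta(s)\ge\theta$ on $[t,t+\theta]$. For any scheduled strategy from $(t,b(t))$, let $\tau$ be the first time that $Y\le y_1$, capped at $t+\theta$. Then $\Sigma_\tau$ exceeds a positive constant that does not depend on the strategy. This is impossible, since $\Sigma_{t-}=0$ and $\Lambda$ can be arbitrarily small.

So $b=\beta$ off a countable set. The nonincreasing function $b$ thus also satisfies $b(t')-b(t)\ge-C(t'-t)$ locally for $t<t'$, which makes it locally Lipschitz. Finally, (9) gives
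$$m\int_t^Tb(s)\,ds\le\varphi^*(T-t)-A(t)=o(T-t),$$
so $b(T-)=0$. ∎

### B.3 Nearly optimal strategies

Consider a tame scheduled strategy from $(t,y)$, with $t\ge-1$ and $y$ in a fixed bounded set. Its distance below the barrier is
$$Q_s:=b(s)-Y_s=Q_{t-}+\Xi_s+L_s,\qquad d\Xi_s=(b'(s)-rY_s-rh(a_s))\,ds-r\sigma Z_s\,dB_s .$$
We view the $i$th payment as moving $Q$ continuously upward across an interval $\mathcal Q_i$ of length $\eta_i$. For $\varepsilon\in(0,1]$, its *inner* part is $\eta_i^{\rm in}=|\mathcal Q_i\cap[-\varepsilon,\varepsilon]|$, and its *outer* part is $\eta_i^{\rm out}=\eta_i-\eta_i^{\rm in}$.

Suppose $|Q|\le\varepsilon$ at some instant at time $\tau$, possibly before or during a payment. Let $\omega$ be the oscillation of $\Xi$ on $[\tau,s]$, and let $O$ be the outer amount paid in $[\tau,s]$. Then
$$\text{inner amount paid from that instant until }s\ \le\ 2\varepsilon+\omega,\qquad |Q_s|\le\varepsilon+\omega+O. \tag{11}$$
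Both bounds follow by considering the last instant at which $|Q|\le\varepsilon$. If $\tau\in[s_0,s]$ is a stopping time, then $Y_\tau\le\bar b+1$ on this event, and the Burkholder–Davis–Gundy inequality gives
$$\mathbb E[\omega^p\mid\mathcal F_\tau]\le C_p\big(\sqrt{s-s_0}+b(s_0)-b(s)\big)^p,\qquad p>0. \tag{12}$$

**Lemma 3.** *Write $D_s=D(s,Y_s)$. For $\lambda>0$ and $t'\le T$,*
$$\mathbb E\int_t^{t'}\big(g(a_s)+Q_s^-\big)\mathbf 1_{\{D_s\le\lambda\}}ds\le C\Big(\Lambda+\lambda+\mathbb E\int_t^{t'}Q_s^+\mathbf 1_{\{D_s\le C\lambda\}}ds\Big). \tag{13}$$
*Moreover $\mathbb E\int_t^TQ_s^-ds\le C\Lambda$. If $y\le b(t)$ and $\varepsilon$ is fixed, then $\mathbb E\sum_i\eta_i^{\rm out}\to0$ as $\Lambda\to0$.*

*Proof.* Choose a smooth concave $\zeta$ with $\zeta(0)=0$, with $\zeta'=1$ on $[0,e^\rho\lambda]$, and with $\zeta'=0$ beyond $2e^\rho\lambda$. Apply Itô's formula to $\zeta(e^{-\rho s}D_s)$, using (10) and the Doob–Meyer decomposition of $\Sigma$. The second-order and jump corrections are nonpositive, so
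$$\mathbb E\int_t^{t'}\zeta'(e^{-\rho s}D_s)\,e^{-\rho s}\big(g(a_s)-mQ_s\big)ds\le C(\Lambda+\lambda).$$
This gives (13). Since $D_s=0$ exactly when $Q_s\le0$, letting $\lambda\downarrow0$ gives the second claim.

The jumps of $\Sigma$ occur at deterministic dates. Hence
$$\mathbb E\sum_i\int_{\mathcal Q_i}\big|D_y(\tau_i,b(\tau_i)-x)\big|\,dx\le C\Lambda. \tag{14}$$
For $x\ge\varepsilon$, convexity bounds the integrand below by $D(\tau_i,b(\tau_i)-\varepsilon)/\varepsilon$. This has a positive minimum on the compact set of times where $b\ge\varepsilon$. So the outer parts lying in $(\varepsilon,\infty)$ vanish with $\Lambda$.

For the other side, apply Itô's formula to $\int_0^{Q^-}\frac{x^2}{1+x^2}dx$ and use $Y\le\bar b+Q^-$:
$$\frac{\varepsilon^2}2\,\mathbb E\sum_{s<\tau_i\le s'}|\mathcal Q_i\cap(-\infty,-\varepsilon)|\le\mathbb EQ_s^-+C\,\mathbb E\int_s^{s'}\big(Q_u^-+|b'(u)|\min(1,Q_u^-)\big)du. \tag{15}$$
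Take $s=t-$ and $s'=T$. Since $b'$ is integrable, the right side tends to zero with $\Lambda$. ∎

### B.4 Proof of Theorem 2.2

Since $D$ is bounded and monotone in $y$, it suffices to treat small $x$. Fix $t'\in[0,t_2]$ and a small $R>0$, and put $t=t'-R^2$.

*Upper bound.* Take tame scheduled strategies from $(t,b(t))$ with $\Lambda\to0$. Lemma 3, (11) and (12), with $\varepsilon=R$, give $\mathbb EQ_s^+\le CR$ on $[t,t']$ once $\Lambda$ is small. Then (10) yields
$$\mathbb ED(t',Y_{t'})+\mathbb E\int_t^{t'}g(a_s)\,ds\le CR^3 .$$
By (7), the variable $\Xi_{t'}+r\sigma z^*(B_{t'}-B_t)$ has second moment at most $CR^3$. Since $Q_{t'}\ge\Xi_{t'}$,
$$\mathbb P(Q_{t'}\ge R)\ge\mathbb P\big(-r\sigma z^*(B_{t'}-B_t)\ge2R\big)-CR\ge1/C .$$
Therefore $D(t',b(t')-R)\le CR^3$.

*Lower bound.* Start at $(t,b(t)-R)$, pay only at $T$, and use $z^*$ until absorption. Absorption before $t'$ has probability $O(R^4)$, because $b(t)\ge b(t_2)>0$. Also $\mathbb EQ_s=R+O(R^2)$ on $[t,t']$, and $\mathbb EQ_{t'}^4\le CR^4$.

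The inequality $\mathbb E\Sigma_{t'}\ge0$ now gives $\mathbb ED(t',Y_{t'})\ge R^3/C$. By the upper bound,
$$D(t',Y_{t'})\le D(t',b(t')-KR)+CQ_{t'}^4/(KR).$$
For a large fixed $K$ it follows that $D(t',b(t')-KR)\ge R^3/C$. ∎

## Appendix C. Proof of Theorem 3

The function $f$ is convex, nonnegative and nondecreasing. Every strategy from $(0,y)$ satisfies
$$v(0,y)-J=\Lambda+\mathbb E\sum_ie^{-\rho\tau_i}f(\eta_i). \tag{16}$$
We call the last term the *convex cost*. Let $y^*$ maximize $v(0,\cdot)$ on $[y_0,\infty)$; it exists because $w$ is bounded and continuous.

The constructions below modify a tame scheduled *base strategy*. They share three features.

- **Cap.** If $\Pi$ reaches $N^{1/3}$, we set $Z=0$ and pay the balance at $T$. The supremum of $\Pi$ has Gaussian tails, so this costs less than any power of $1/N$. All moments of $\Pi_T$ are uniformly bounded.
- **Settlement.** Whatever is owed at $T$ is paid in $\lfloor N/4\rfloor$ equal parts. For large $N$ these are below $\eta_0$, and their convex cost is at most $CN^{1-\gamma}$.
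- **Delay.** Postponing a discounted amount $\ell$ by a time $\theta$ raises its linear cost by at most $C\theta\ell$.

### C.1 The discretionary rate

By (2), $\mathbb E\sum_i\eta_i\ge y_0$. Jensen's inequality and (16) give
$$V_\infty-V_N^d\ge e^{-\rho T}Nf(y_0/N)\ge N^{1-\gamma}/C .$$
For the converse, take a base strategy from $y^*$ with $\Lambda\le N^{-\gamma}$.

*Milestones, for $\gamma\le2$.* Let $n=\lfloor N/2\rfloor$ and $x_k=k/(n-k)$ for $0\le k<n$. Pay the discounted amount $x_k-x_{k-1}$ when the cumulative discounted payments of the base strategy reach $x_k$. Settle the rest at $T$.

Below the cap, $x_{k+1}-x_k\le C(1+x_k)^2/N$. So each bonus, and the amount overdue at any time, is at most $C(1+\Pi_T)^2/N$. The linear loss increases by at most $C/N$, by (6), and the convex cost is at most $CN^{1-\gamma}$. This suffices when $\gamma\le2$.

*Lotteries, for $\gamma>2$.* We may assume that the base dates are distinct and that each is followed by a short window on which $Z=0$. To see this, start from a nearly optimal strategy with $n$ distinct dates and horizon $T-\theta$. At each date, also pay $(1-e^{-r\theta/n})Y$ and stay idle for a time $\theta/n$. This restores $Y$, and the strategy then resumes. By (6) the payoff changes by $O(\theta)$, and we take $\theta\le N^{-\gamma}$.

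Put
$$\zeta_i=\frac8N(1+\ell_1+\dots+\ell_i)^2,\qquad\text{so that}\qquad\sum_i\frac{\ell_i}{\zeta_i}\le\frac N8 .$$
Replace $\ell_i$ by $\nu_i$ prizes of discounted size $\zeta_i$, paid at the end of the $i$th window. Here $\nu_i=\lfloor\ell_i/\zeta_i\rfloor+1$ if the increment of $B$ over the window falls below a threshold, and $\nu_i=\lfloor\ell_i/\zeta_i\rfloor$ otherwise. The threshold is chosen so that $\mathbb E[\nu_i\mid\mathcal F_{\tau_i}]=\ell_i/\zeta_i$.

During the window, $\mathbb E[\nu_i\zeta_i\mid\mathcal F_s]$ is a bounded nonnegative martingale that starts at $\ell_i$. It is a nonincreasing function of $B_s$, so it is generated by some $Z\le0$, for which $\hat a(Z)=0$. Adding it to $\tilde Y$ therefore gives an admissible strategy with the same effort.

We have $\mathbb E[2^{\nu_i}\mid\mathcal F_{\tau_i}]\le e^{\ell_i/\zeta_i}$, and hence
$$\mathbb P\Big(\sum_i\nu_i>N/2\Big)\le e^{N/8}2^{-N/2}\le e^{-N/5}.$$
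Once more than $N/2$ prizes have been paid, postpone all further $\ell_i$ to $T$. This has negligible cost. The number of payments is at most $N/2+(N/8+1)+N/4\le N$ for $N\ge8$.

By the cap, all prizes are below $\eta_0$. Their convex cost is at most
$$C\,\mathbb E\sum_i\ell_i\zeta_i^{\gamma-1}\le CN^{1-\gamma}\,\mathbb E(1+\Pi_T)^{2\gamma-1}.$$
Thus $V_\infty-V_N^d\le CN^{1-\gamma}$. ∎

### C.2 A schedule with loss of order $N^{-\alpha}$

Pay $(y^*-b(0))^+$ at time $0$ in $\lfloor N/4\rfloor$ equal parts. This causes no linear loss and has convex cost at most $CN^{1-\gamma}$.

Divide $[0,T]$ into $n=\lfloor N^\alpha/4\rfloor$ blocks of length $\Delta$, and put $\varepsilon=\sqrt\Delta$. By Lemma 3, there is a base strategy from $\min(y^*,b(0))$ with $\Lambda+\mathbb E\sum_i\eta_i^{\rm out}\le\Delta$. Postpone all outer parts to $T$.

Let $S_j$ be the inner amount in block $j$, and let
$$\omega_j=\sqrt\Delta+b((j-1)\Delta)-b(j\Delta).$$
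Since $b$ is monotone and bounded, $\sum_j\omega_j\le C/\sqrt\Delta$. With sums restricted to block $j$, convexity gives the usual energy inequality
$$S_j^\gamma\le\gamma\sum_i\eta_i^{\rm in}\Big(\sum_{k\ge i}\eta_k^{\rm in}\Big)^{\gamma-1}.$$
Conditioning at $\tau_i$ and using (11) and (12), we obtain $\mathbb ES_j^\gamma\le C\omega_j^{\gamma-1}\mathbb ES_j$. Applying the cap afterwards can only reduce the amounts $S_j$.

Place $n_j=\lceil N\omega_j/(4\sum_k\omega_k)\rceil$ dates at the end of block $j$. This uses at most $N/2$ dates. Postpone the inner parts to these dates and pay them in equal parts of size at most $\eta_0$. Postpone any excess to $T$.

The convex cost and the cost of the excess are each at most $Cn_j^{1-\gamma}\mathbb ES_j^\gamma$. Since $\sum_j\mathbb ES_j\le C$,
$$V_\infty-V_N^s\le C\big(\Delta+(N\sqrt\Delta)^{1-\gamma}+N^{1-\gamma}\big)\le CN^{-\alpha}.\qquad∎$$

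### C.3 No schedule does better

Replace $F$ beyond $\eta_0/2$ by a supporting line. This can only raise $V_N^s$, and by (5) we may then restrict attention to tame strategies. We may also take $y\ge y_0$ in a bounded set, since $v(0,y)\to-\infty$.

Fix any schedule with $N$ dates and a tame strategy such that
$$\Lambda\le\theta\varepsilon^2. \tag{17}$$
Here $\varepsilon$ is small and $\theta\in(0,1]$ will be chosen below. The constants $C$ do not depend on $\theta$.

**Step 1: a fixed amount is paid at intermediate times.** By concavity, $w(0,y)\ge w(0,y_0)>0$. For small $\Lambda$, (6) then bounds the expected effort from below. So (2) gives $\mathbb E\sum_i\ell_i\ge y+3\ell_*$ for a constant $\ell_*>0$.

Again by (2),
$$\mathbb E\sum_{\tau_i\le t_0}\ell_i\le y+Ct_0,\qquad\mathbb E\sum_{\tau_i>t_1}\ell_i\le b(s)+\mathbb EQ_s^-+C(T-s)\quad(0\le s\le t_1).$$
Average the second bound over $s\in[2t_1-T,t_1]$, and use Lemma 3 and $b(T-)=0$. We can then fix $0<t_0<t_1<t_2<T$ such that, for small $\varepsilon$,
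$$\mathbb E\sum_{t_0<\tau_i\le t_1}\eta_i\ge\ell_* . \tag{18}$$

**Step 2: payments lie near the barrier.** By Theorem 2.2 and convexity, the integrand in (14) is at least $x^2/C$ for $x\ge0$ and $\tau_i\le t_2$. In (15), take $s'=t_2$ and choose $s\in(0,t_0)$ with $\mathbb EQ_s^-\le C\Lambda$. Together these give, for every $R\in(0,1]$,
$$\mathbb E\sum_{t_0<\tau_i\le t_2}\big|\mathcal Q_i\setminus[-R,R]\big|\le C\Lambda/R^2. \tag{19}$$

**Step 3: near the barrier the volatility is almost constant.** Put
$$\mathcal O(R)=\mathbb E\int_0^{t_2}\mathbf 1_{\{|Q_s|\le R\}}ds,\qquad\mathcal G(R)=\mathbb E\int_0^{t_2}g(a_s)\mathbf 1_{\{|Q_s|\le R\}}ds .$$
Apply Itô's formula to $\zeta(Q)$, where $\zeta$ is convex with $\zeta''\ge\mathbf 1_{[-R,R]}$ and $|\zeta'|\le2R$. Since $\mathbb EL_T\le C$, we get $\mathbb E\int_0^{t_2}Z_s^2\mathbf 1_{\{|Q_s|\le R\}}ds\le CR$. By (7), $1\le C(Z^2+g(a))$. Hence
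$$\mathcal O(R)\le C\big(R+\mathcal G(R)\big).$$
On the other hand, (13) with $\lambda=CR^3$, together with both cubic bounds, gives
$$\mathcal G(R)\le C\big(\Lambda+R^3+R\,\mathcal O(CR)\big).$$
Let $R\ge\varepsilon$. Since $\mathcal O\le T$ and $\mathcal G\le\varphi^*T$, the second inequality gives $\mathcal G(R)\le CR$. Inserting this into the first, and the result into the second, we get
$$\mathcal O(R)\le CR,\qquad\mathcal G(R)\le CR^2\qquad(R\ge\varepsilon). \tag{20}$$

**Step 4: visits to the barrier cannot concentrate on a small set of times.** Let $\mathsf p(u,\cdot)$ be the centered Gaussian density with variance $(r\sigma z^*)^2u$. Let $\mathcal T\subset(t_0,t_2]$ be a nonempty finite union of intervals of length $\varepsilon^2$. We claim that
$$\mathbb E\int_{\mathcal T}\mathsf p(\varepsilon^2,Q_s)\,ds\le C\big(|\mathcal T|^{1/8}+\theta^{1/3}\big). \tag{21}$$

Define $\chi(s,x)=\int_{\mathcal T\cap(s,\infty)}\mathsf p(u-s+\varepsilon^2,x)\,du$. It solves
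$$\chi_s+\tfrac12(r\sigma z^*)^2\chi_{xx}=-\mathbf 1_{\mathcal T}(s)\,\mathsf p(\varepsilon^2,x).$$
Integrating the Gaussian kernel and its derivatives gives $0\le\chi\le C|\mathcal T|^{1/2}$ and
$$|\chi_x|\le C\min\Big\{1,\frac{|x|}\varepsilon,\frac{|\mathcal T|}{x^2}\Big\},\qquad|\chi_{xx}|\le C\min\Big\{\frac1{\varepsilon+|x|},\frac{|\mathcal T|}{|x|^3}\Big\}.$$
By Itô's formula and (7), the left side of (21) is at most
$$C|\mathcal T|^{1/2}+\mathbb E\sum_{t_0<\tau_i\le t_2}\int_{\mathcal Q_i}|\chi_x(\tau_i,x)|\,dx+C\,\mathbb E\int_{t_0}^{t_2}\Big((1+|Q_s|)|\chi_x|+\sqrt{g(a_s)}\,|\chi_{xx}|\Big)ds .$$

Split the payment term at $|x|=\theta^{1/3}\varepsilon$. The part inside is at most $C\theta^{1/3}\mathbb EL_T$. The part outside is at most $C\theta^{1/3}$, by (17) and (19).

Split the time integral at $|Q_s|=R_1:=|\mathcal T|^{1/4}\ge\varepsilon$. Outside, the integrand is at most $C|\mathcal T|/R_1^3=C|\mathcal T|^{1/4}$. Inside, the first term contributes at most $C\mathcal O(R_1)\le CR_1$. For the second, use the dyadic scales $R=2^k\varepsilon\le2R_1$, $k\ge0$. The Cauchy–Schwarz inequality and (20) bound its contribution by
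$$C\sum_R\frac{\sqrt{\mathcal O(R)\mathcal G(R)}}R\le C\sum_R\sqrt R\le C\sqrt{R_1}.$$
This proves (21).

**Step 5: few blocks are used.** Cover $(t_0,t_1]$ by the blocks $I_j=(t_0+(j-1)\varepsilon^2,\ t_0+j\varepsilon^2]$. Let $S_j$ be the inner amount paid in $I_j$, and put $p_j=\mathbb P(S_j>0)$. On $\{S_j>0\}$, let $\tau$ be the first date in $I_j$ with a positive inner part. By (11) and (12),
$$\mathbb ES_j\le C\varepsilon p_j . \tag{22}$$

Given $\mathcal F_\tau$, the oscillation of $\Xi$ from $\tau$ to the end of $I_{j+1}$ is at most $C\varepsilon$ with probability at least $1/2$. Let $O_j$ be the outer amount paid in $I_j\cup I_{j+1}$. If in addition $O_j\le\varepsilon$, then $|Q|\le C\varepsilon$ throughout $I_{j+1}$, by (11). Markov's inequality therefore gives
$$\tfrac12\varepsilon p_j\le\mathbb EO_j+C\,\mathbb E\int_{I_{j+1}}\mathsf p(\varepsilon^2,Q_s)\,ds .$$
By (19) and (21), every family $\mathcal B$ of blocks of total length $\lambda$ satisfies
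$$\varepsilon\sum_{j\in\mathcal B}p_j\le C\big(\lambda^{1/8}+\theta^{1/3}\big). \tag{23}$$
In particular $\sum_jp_j\le C/\varepsilon$.

**Step 6: conclusion.** Call a block *crowded* if it contains more than $KN\varepsilon^2$ dates, counted with multiplicity. The crowded blocks have total length at most $1/K$. By (22) and (23), their expected inner amount is at most $C(K^{-1/8}+\theta^{1/3})$. By (19), the expected outer amount in all blocks is at most $C\theta$.

Fix $K$ large and $\theta$ small. Then (18) gives
$$\sum_{j\text{ not crowded}}\mathbb ES_j\ge\ell_*/2 .$$
This has two consequences. First, some block that is not crowded contains a date, so
$$KN\varepsilon^2\ge1. \tag{24}$$
Second, the expected number of positive inner parts in these blocks is at most $KN\varepsilon^2\sum_jp_j\le CN\varepsilon$. Hölder's inequality then gives
$$\mathbb E\sum_if(\eta_i)\ge C^{-1}\,\mathbb E\sum_i(\eta_i^{\rm in})^\gamma\ge C^{-1}(N\varepsilon)^{1-\gamma}. \tag{25}$$

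If $\gamma\ge3$, take $\varepsilon^2=1/(2KN)$. Then (24) fails, so (17) is impossible and $\Lambda\ge1/(CN)$.

If $\gamma<3$, take $\varepsilon=N^{-(\gamma-1)/(\gamma+1)}$, for which $(N\varepsilon)^{1-\gamma}=\varepsilon^2=N^{-\alpha}$. Either (17) fails or (25) holds.

In every case (16) gives $V_\infty-J\ge N^{-\alpha}/C$, uniformly over schedules. This proves the scheduled rate. Comparing the two rates gives $M(N)\asymp N^{(\gamma-1)/\alpha}$, which is the stated order. ∎

## References

[1] G. Alonso Alvarez, E. Bayraktar, I. Ekren and L. Huang. Sequential optimal contracting in continuous time. arXiv:2411.04262.

[2] G. Alonso Alvarez, I. Ekren and L. Huang. Contracting with discretionary bonuses. arXiv:2511.23424.

[3] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis* 4 (1991).

[4] B. Biais, T. Mariotti, G. Plantin and J.-C. Rochet. Dynamic security design: convergence to continuous time and asset pricing implications. *Review of Economic Studies* 74 (2007).

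[5] A. Bovo, T. De Angelis and S. Villeneuve. A continuous-time dynamic contracting problem with limited liability and finite horizon. arXiv:2609.18287.

[6] J. Cai, M. Rosenbaum and P. Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. arXiv:1510.04295.

[7] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS* 27 (1992).

[8] J. Cvitanić, D. Possamaï and N. Touzi. Dynamic programming approach to principal–agent problems. *Finance and Stochastics* 22 (2018).

[9] P. M. DeMarzo and Y. Sannikov. Optimal security design and dynamic capital structure in a continuous-time agency model. *Journal of Finance* 61 (2006).

[10] P. Dupuis and H. Wang. On the convergence from discrete to continuous time in an optimal stopping problem. *Annals of Applied Probability* 15 (2005).

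[11] W. H. Fleming and H. M. Soner. *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer, 2006.

[12] B. Holmström and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. *Econometrica* 55 (1987).

[13] J. Keppo, A. M. Reppen and H. M. Soner. Discrete dividend payments in continuous time. arXiv:1805.05077.

[14] N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

[15] D. Possamaï and N. Touzi. Is there a golden parachute in Sannikov's principal–agent problem? arXiv:2007.05529.

[16] Y. Sannikov. A continuous-time version of the principal–agent problem. *Review of Economic Studies* 75 (2008).

[17] J. Y. Zhu. Optimal contracts with shirking. *Review of Economic Studies* 80 (2013).
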